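\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\what}{\widehat}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{\sc A Short Proof of the Exact Distribution Formula for Type-II Hybrid Censored Competing Risks Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koley, Kundu and Ganguly \cite{KKG} found the exact distribution of the estimators of two competing exponential failure rates under Type-II hybrid censoring. They did so by integrating conditional densities of order statistics. We prove the same formula without evaluating these integrals. Up to an explicit factor, the Laplace transform that is needed is the probability of the censoring case, taken at a larger failure rate. This is a binomial probability or a binomial tail, and its expansion gives the formula term by term. One argument covers both censoring cases and the atom at zero. We also prove the monotonicity property that was assumed in \cite{KKG} for the construction of confidence intervals.
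\end{abstract}

\noindent{\sc Key Words and Phrases:} Competing risks; hybrid censoring; total time on test; likelihood ratio identity; stochastic monotonicity.

\section{\sc Introduction}

A unit on a life test can often fail in more than one way, and the experimenter then records both the time and the cause of each failure. In the model of Cox \cite{Cox}, every cause has its own latent failure time and only the earliest is seen. Such a test is usually stopped before all $n$ units have failed. Epstein \cite{Epstein} stopped it at the earlier of the $R$-th failure and a fixed time $T$. Childs et al.\ \cite{CCBK} stopped it at the later of the two. These rules are called Type-I and Type-II hybrid censoring, respectively.

For two independent exponential causes, the first rule was studied by Kundu and Gupta \cite{KG} and the second by Koley, Kundu and Ganguly \cite{KKG}. The main result of \cite{KKG} expresses the distribution function of each rate estimator as an atom at zero plus a signed sum of shifted gamma tails.

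Formulas of this kind have mostly been derived in two ways. The first is to calculate a conditional moment generating function and invert it; see Bartholomew \cite{Bar}, Chen and Bhattacharyya \cite{CB} and Childs et al.\ \cite{CCBK} for a single cause. This is also the method of \cite{KKG}. The second works with spacings and leads to B-splines; see Cramer and Balakrishnan \cite{CrB} and, for Type-II hybrid censoring, Cramer et al.\ \cite{CBG}. G\'orny \cite{Gorny} and Cramer \cite{Cramer} have shown how hybrid schemes can be reduced systematically to a few basic censoring situations. Single-cause results can be carried over to competing risks by assigning causes to the failures at random. Both reductions still require the distribution of the total time on test in the basic situations.

Our purpose is to obtain that distribution, and with it the formula of \cite{KKG}, from the censoring probabilities alone. The likelihood involves the total time on test $W$ only through the factor $e^{-\lambda W}$, where $\lambda$ is the total failure rate. Multiplying this factor by $e^{-tW}$ merely replaces $\lambda$ by $\lambda+t$. Hence, once the probability of a censoring case is known for every $\lambda$, so is the Laplace transform of $W$ on that case. The principle is classical. It is a form of the likelihood ratio identity of Wald \cite{Wald}, and Boutsikas et al.\ \cite{BRA} use it to relate the distribution of a stopped sum to that of the stopping time. What we add is the observation that it replaces the whole calculation in the present problem. We do not know of an earlier derivation of the hybrid censoring formulas along these lines.

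The resulting proof differs from the earlier ones as follows. It derives no conditional densities and evaluates no multiple integral. It needs no spacings, splines or previously known distribution of a censored estimator. The two censoring cases, which take separate lemmas and separate calculations in \cite{KKG}, are treated together. The only outside facts used are the beta distribution of one uniform order statistic and the uniqueness theorem for Laplace transforms.

Section 2 fixes the notation and the model, and Section 3 states the formula. Section 4 contains the monotonicity property, which is a supplement and is not used in proving the formula. Section 5 concludes. All proofs are in the Appendix.

\section{\sc Notations \& Model Description}

\subsection{\sc Notations}

\begin{tabular}{rl}
$T_{1l},\,T_{2l}$: & latent failure times of unit $l$, for $l=1,\ldots,n$\\
$Z_l$: & $\min\{T_{1l},T_{2l}\}$, the lifetime of unit $l$\\
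$Z_{l:n}$: & the $l$-th smallest lifetime, with $Z_{n+1:n}=\infty$\\
$T^*$: & $\max\{Z_{R:n},T\}$, the end of the test\\
$D_1,\,D_2$: & numbers of failures in $[0,T^*]$ from causes 1 and 2\\
$J$: & $D_1+D_2$\\
$W$: & $\sum_{l=1}^n\min\{Z_l,T^*\}$, the total time on test\\
$\lambda,\ p_1,\ p_2$: & $\lambda_1+\lambda_2,\quad \lambda_1/\lambda,\quad \lambda_2/\lambda$\\
$E[X;A]$: & the expectation of $X$ times the indicator of $A$\\[2pt]
$f_G(y;\mu,\alpha,\beta)$: & $\beta^\alpha(y-\mu)^{\alpha-1}e^{-\beta(y-\mu)}/\Gamma(\alpha)$ for $y>\mu$, and $0$ otherwise\\[2pt]
$\overline F_G(y;\mu,\alpha,\beta)$: & $\int_y^\infty f_G(v;\mu,\alpha,\beta)\,dv$
\end{tabular}

\subsection{\sc Model Description}

Fix integers $1\le R\le n$ and a time $T>0$. The $2n$ latent failure times are independent, and $T_{1l}$ and $T_{2l}$ are exponential with rates $\lambda_1>0$ and $\lambda_2>0$. Thus the $Z_l$ are independent and exponential with rate $\lambda$. Ties have probability zero and are ignored. Exactly one of the following events occurs.

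\begin{tabular}{lll}
Case-I: & $\{Z_{R:n}>T\}$; & here $J=R$.\\
Case-II: & $\{Z_{j:n}\le T<Z_{j+1:n}\}$, $j=R,\ldots,n$; & here $J=j$.
\end{tabular}

\noindent We call these $n-R+2$ events the \emph{censoring cases}.

\section{\sc The Estimators and their Distributions}

\subsection{\sc The Estimators}

The estimators proposed in \cite{KKG} are
\[
\what\lambda_1=\frac{D_1}{W}\qquad\text{and}\qquad\what\lambda_2=\frac{D_2}{W}.
\]
Each is the maximum likelihood estimator when its numerator is positive, and is zero otherwise. By symmetry it is enough to treat $\what\lambda_1$.

\subsection{\sc The Exact Distribution}

The following is the main result of \cite{KKG}, displayed there as (5) and (6). At $x=0$ we read $1/x=\infty$, so that every $\overline F_G$ term vanishes.

\noindent{\sc Theorem 1:} For $x\ge0$,
\begin{equation}\label{main}
P(\what\lambda_1\le x)=\sum_{i=0}^n c_i+\sum_{i=1}^R\sum_{s=0}^{R-1}c_{i,s}(x)
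+\sum_{j=R}^n\sum_{i=1}^j\sum_{s=0}^j d_{j,i,s}(x),
\end{equation}
where
\begin{align*}
c_i&=\binom ni(1-e^{-\lambda T})^i\,e^{-(n-i)\lambda T}\,p_2^{\max\{i,R\}},\\[4pt]
c_{i,s}(x)&=n\binom{n-1}{R-1}\binom{R-1}{s}\binom Ri p_1^ip_2^{R-i}\,
\frac{(-1)^s}{n-R+s+1}\,e^{-(n-R+s+1)\lambda T}\\
&\qquad\times\overline F_G\Big(\frac1x;\frac Ti(n-R+s+1),R,i\lambda\Big),\\[4pt]
d_{j,i,s}(x)&=\binom nj\binom js\binom ji p_1^ip_2^{j-i}(-1)^s e^{-(n-j+s)\lambda T}\,
\overline F_G\Big(\frac1x;\frac Ti(n-j+s),j,i\lambda\Big).
\end{align*}

\noindent{\sc Proof:} The proof is given in the Appendix.\eop

\noindent{\sc Comment:} The first sum in (\ref{main}) is $P(D_1=0)$, and the rest of the distribution is absolutely continuous. Differentiation gives the conditional density of $\what\lambda_1$ given $D_1>0$ stated in \cite{KKG}: in the other two sums, replace each $\overline F_G(1/x;\cdot)$ by $x^{-2}f_G(1/x;\cdot)$, and divide by $P(D_1>0)$.

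\section{\sc Confidence Interval}

With $\lambda_2$ held fixed and an observed value $b>0$ of $\what\lambda_1$, the $100(1-\alpha)\%$ confidence limits of \cite{KKG} are the solutions in $\lambda_1$ of
\begin{equation}\label{limits}
H(\lambda_1)=1-\frac\alpha2\quad\text{and}\quad H(\lambda_1)=\frac\alpha2,
\qquad\text{where } H(\lambda_1)=P_{\lambda_1}(\what\lambda_1\le b).
\end{equation}
Strict monotonicity of $H$ is assumed there, with numerical support, and Lemma 5 of that paper shows that solutions exist. For a single cause, monotonicity results under various censoring schemes are due to Balakrishnan et al.\ \cite{BBM}, Balakrishnan and Iliopoulos \cite{BI} and van Bentum and Cramer \cite{vBC}. Iliopoulos \cite{Ili} considers competing risks under a different hybrid scheme. In the present model the standard coupling by rescaling suffices, once $D_1$ is written as $J-D_2$.

\noindent{\sc Lemma 1:} For fixed $b>0$ and $\lambda_2>0$, the function $H$ is continuous and strictly decreasing on $(0,\infty)$, with limit $1$ at $0$ and limit $0$ at $\infty$. In particular, for $0<\alpha<1$ each equation in (\ref{limits}) has exactly one solution.

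\noindent{\sc Proof:} The proof is given in the Appendix.\eop

The lemma concerns a fixed $\lambda_2$. It makes no claim about the coverage probability when $\lambda_2$ is replaced by an estimate.

\section{\sc Conclusion}

The formula of Koley, Kundu and Ganguly can be read off from the probabilities of the censoring cases. Expand the probability of a case with $j$ failures in powers of $e^{-\lambda T}$, and attach to the $k$-th power a gamma density of shape $j$ and rate $\lambda$, shifted by $kT$. The result is the density of $W$ on that case, and the causes of failure contribute only a binomial factor. This accounts for the alternating signs and the shifts in (\ref{main}). The argument relies on the exponential form of the likelihood, so other lifetime distributions are outside its scope.

\section*{\sc Appendix}

\noindent{\sc Proof of Theorem 1:} Fix a censoring case $A$, and let $j$ be the value of $J$ on it.

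\noindent{\sc Step 1: The probability of $A$.} Put $u=e^{-\lambda T}$. In Case-II exactly $j$ units fail by time $T$, so
\begin{equation}\label{PII}
P(A)=\binom nj(1-u)^ju^{n-j}=\binom nj\sum_{s=0}^j\binom js(-1)^su^{n-j+s}.
\end{equation}
In Case-I the $R$-th largest of the $n$ independent uniform variables $e^{-\lambda Z_l}$ is less than $u$. That order statistic has the Beta$(n-R+1,R)$ distribution, so
\begin{equation}\label{PI}
\begin{split}
P(A)&=n\binom{n-1}{R-1}\int_0^u v^{n-R}(1-v)^{R-1}\,dv\\
&=n\binom{n-1}{R-1}\sum_{s=0}^{R-1}\binom{R-1}s\frac{(-1)^s\,u^{n-R+s+1}}{n-R+s+1}.
\end{split}
\end{equation}
Either way, $P(A)=\sum_{k=0}^n a_ke^{-k\lambda T}$, with coefficients $a_k$ that do not depend on the rates.

\noindent{\sc Step 2: Replacing $\lambda$ by $\lambda+t$.} On $A$, the vector of observed failure times ranges over the set $S$ of points $0<z_1<\cdots<z_j$ with $z_j>T$ in Case-I and $z_j\le T$ in Case-II, and $W$ equals
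\[
w(z)=z_1+\cdots+z_j+(n-j)\max\{z_j,T\}.
\]
The units that fail can be chosen, in order, in $n!/(n-j)!$ ways. A failure at time $y$ from cause $m$ has density $\lambda_me^{-\lambda y}$, and each of the other $n-j$ units outlives the test with probability $e^{-\lambda\max\{z_j,T\}}$. There are $\binom ji$ sequences of causes with $D_1=i$. Hence, for $t\ge0$ and $0\le i\le j$,
\begin{equation}\label{key}
E[e^{-tW};A,D_1=i]=\binom ji\lambda_1^i\lambda_2^{j-i}\,L(\lambda+t),
\qquad L(\nu)=\frac{n!}{(n-j)!}\int_Se^{-\nu w(z)}\,dz.
\end{equation}
Setting $t=0$ and summing over $i$ gives $\lambda^jL(\lambda)=P(A)=\sum_ka_ke^{-k\lambda T}$. Neither the function $L$ nor the $a_k$ depend on the rates, and $\lambda>0$ is arbitrary. We may therefore use this identity with $\lambda+t$ in place of $\lambda$, and (\ref{key}) becomes
\[
E[e^{-tW};A,D_1=i]=\binom jip_1^ip_2^{j-i}\sum_ka_ke^{-k\lambda T}
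\left[e^{-tkT}\Big(\frac{\lambda}{\lambda+t}\Big)^{j}\right].
\]
The bracket is the Laplace transform of $f_G(\,\cdot\,;kT,j,\lambda)$. A finite measure on $[0,\infty)$ is determined by its Laplace transform \cite[Section XIII.1]{Feller}. Applying this after moving the terms with $a_k<0$ to the left, we get
\begin{equation}\label{joint}
P(W\ge y,\,A,\,D_1=i)=\binom jip_1^ip_2^{j-i}\sum_ka_ke^{-k\lambda T}\,\overline F_G(y;kT,j,\lambda),\qquad y\ge0.
\end{equation}

\noindent{\sc Step 3: Reading off the terms.} If $D_1=i\ge1$, then $\what\lambda_1\le x$ means $W\ge i/x$, and by scaling
\[
\overline F_G(i/x;kT,j,\lambda)=\overline F_G(1/x;kT/i,j,i\lambda).
\]
So (\ref{joint}) at $y=i/x$ is $\sum_sc_{i,s}(x)$ for the coefficients in (\ref{PI}), and $\sum_sd_{j,i,s}(x)$ for those in (\ref{PII}). If $D_1=0$, then $\what\lambda_1=0\le x$, and (\ref{joint}) at $y=0$ gives $P(A,D_1=0)=p_2^jP(A)$. This is $c_j$ in Case-II. It is $c_0+\cdots+c_{R-1}$ in Case-I, which is the event that fewer than $R$ units fail by time $T$. Summing over $i$ and over the censoring cases gives (\ref{main}).\eop

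\noindent{\sc Proof of Lemma 1:} Write $T_{1l}=X_l/\lambda_1$ with standard exponential $X_l$, and pass from one value of $\lambda_1$ to a larger one, keeping all $X_l$ and $T_{2l}$ fixed. No $T_{1l}$ or $Z_l$ increases, so none of $T^*$, $W$ and
\[
D_2=\#\{l:\ T_{2l}<T_{1l},\ T_{2l}\le T^*\}
\]
increases. Almost surely $J=\max\{R,\#\{l:Z_l\le T\}\}$ at both values, so $J$ does not decrease. Thus $\what\lambda_1=(J-D_2)/W$ does not decrease, and $H$ is nonincreasing.

Step 3 above shows that $p_2^n\le P(D_1=0)\le p_2$. If $D_1\ge1$ and $\what\lambda_1\le b$, then $\sum_lZ_l\ge W\ge1/b$. By Markov's inequality,
\[
p_2^n\le H(\lambda_1)\le p_2+\frac{nb}{\lambda},
\]
which gives both limits.

Finally, $\overline F_G(1/b;kT/i,j,i\lambda)=e^{-\lambda h}\sum_{m=0}^{j-1}(\lambda h)^m/m!$, where $h=\max\{i/b-kT,0\}$ does not depend on $\lambda_1$. By (\ref{main}), $H$ is therefore real analytic on $(0,\infty)$. Since it is not constant, it is not constant on any interval, and so it is strictly decreasing.\eop

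\end{document}
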